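# Learning Mixtures of Markov Chain Choice Models in Polynomial Time from Two Transactions per Customer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that linking two transactions to the same customer changes the computational complexity of choice prediction. We study Markov chain (MC) choice models with $N$ hidden states. This class contains every mixture of $m$ MCs, multinomial logits, or ranked lists on $n$ products, with $N\le mn$. Assortments are drawn independently from an arbitrary unknown distribution, and error is measured on a new assortment from that distribution. Our main result is an improper learning algorithm that uses two transactions per customer and reaches total variation error $\varepsilon$ in time polynomial in $n$, $N$, and $1/\varepsilon$. It needs no separation, identifiability, or conditioning assumption. Under the noisy XOR assumption, no such algorithm exists with one transaction per customer, even for mixtures of two MCs. Under the same assumption, $n^{1-\delta}$ transactions per customer do not suffice to learn arbitrary random utility models in polynomial time. We also learn choice probabilities conditional on a random history of $k$ transactions, from panels of length $k+1$. The time is polynomial for each fixed $k$, and for ranked lists it is polynomial in $k$ as well.

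## 1 Introduction

Retailers describe a heterogeneous population by a mixture of simple choice models, such as a latent-class logit or a distribution over ranked lists. These models are usually fitted by expectation-maximization (EM) or column generation, on whichever assortments happened to be offered. Neither method comes with a general guarantee of accurate prediction in polynomial time.

Akcay, Berbeglia, and Lin [ABL26] studied the Markov chain (MC) choice model with *panel data*, in which each transaction carries a customer ID. They asked whether IDs improve estimation for the whole population. They gave a two-product example in which IDs restore identification, and they observed better population-level predictions with about three transactions per customer. This suggests a question about computation.

> *Is there a natural class of choice models that is intractable to learn from anonymous transactions but tractable from short panels? How long must the panels be?*

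They also asked how hard it is to predict an individual's choice from her history. They proved that the exact conditional probability is #P-hard to compute, even for a known multinomial logit (MNL). A seller, however, only needs approximate answers on typical histories.

> *Can such conditional predictions be learned efficiently when the model is unknown?*

We answer both questions for an extension of MC in which several states may carry the same product.

### 1.1 Our Results

Throughout, assortments are i.i.d. draws from an arbitrary unknown distribution and are independent of the customer. Error is the expected total variation distance on a new draw. Both lower bounds rely on the noisy XOR assumption (Assumption 3.1). The algorithms are unconditional.

- **One transaction is not enough.** No algorithm with time polynomial in $n$, $m$, and $1/\varepsilon$ learns latent-class MNLs with $m$ classes, rank list models with $m$ lists, or mixtures of just two MCs from anonymous transactions (Theorem 3.3). This holds for any form of predictor.

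- **Two transactions are enough.** Our primary result is an algorithm that learns every MC with $N$ hidden states in time $\mathrm{poly}(n,N,1/\varepsilon)$ from two transactions per customer (Theorem 4.1). It covers the three classes above, with polynomial dependence on $m$. It also allows customers who retain only their class, or who follow their own ranking only part of the time, so observed preferences may be cyclic. The algorithm is improper: it returns choice probabilities rather than parameters.

- **Conditional prediction.** Panels of length $k+1$ suffice to learn choice probabilities conditional on $k$ past transactions. The time is polynomial for each fixed $k$, and also polynomial in $k$ for rank list models (Theorem 5.1). For rank list models, panels of length $O(\varepsilon^{-1}\log^3(nm/\varepsilon))$ further suffice to output an accurate rank list model in polynomial time (Corollary 5.2).

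- **Arbitrary random utility models need long panels.** For every fixed $\delta>0$, they cannot be learned in time $\mathrm{poly}(n,1/\varepsilon)$ from panels of length $n^{1-\delta}$. Length $O(\varepsilon^{-1}n\log n)$ suffices (Appendix A).

The degree of the polynomial in Theorem 4.1 is large, and we make no claim of practical efficiency.

### 1.2 Related Literature

#### 1.2.1 Estimation from Anonymous Transactions

The MC model is due to [BGG16], and [Ber16] showed that it is a random utility model. Its parameters can be recovered from exact choice probabilities on designed assortments [BGG16, GH20]. For observational data, standard tools are EM for MC [ŞT18] and latent-class MNL [Tra08], and column generation for ranked lists [vRV15, CBCC26]. Recovery guarantees for mixtures require more structure, such as conditions on the lists [FJS13] or a uniform mixture of two MNLs queried on chosen assortments [CKT18].

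#### 1.2.2 Estimation with Panel Data

Customers are represented by partial orders in [JV18], an approach that [ABL26] extends to MC. Oh and Shah [OS14] learn mixed MNLs from several pairwise comparisons per user under non-degeneracy conditions. Kallus and Udell [KU16] learn a low-rank matrix of individual logit utilities from randomized assortments. From complete rankings, Mallows mixtures can be learned in polynomial time for constant $m$ [LM18], and noisy mixtures of rankings in time $n^{O(\log m)}$ [DOS18]. We know of no earlier guarantee that is polynomial in the number of classes for all parameters and all assortment distributions, even for latent-class MNL.

#### 1.2.3 Techniques

Estimating a shared subspace from two samples per task appears in meta-learning [KSS+20]. Alternating multiplication of features with dimension reduction appears in [LSS13], and in the iterated projections of Liu and Li [LL22], which we adapt in Theorem 5.1(b). Equation (2) below is a first-passage identity of the kind used in [GH20]. Our proof adds two facts: these identities are well conditioned for every chain, and repeat purchases reveal a subspace that approximately contains their solution. The first lower bound uses the indicator encoding of Daniely and Vardi [DV21]. The extra difficulty there is that the identity of the purchased product must not reveal the secret.

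### 1.3 Organization

Section 2 defines the models and the learning problem. Section 3 proves hardness for anonymous transactions. Section 4 gives the main algorithm, Section 5 treats conditional prediction, and Section 6 concludes. Appendix A concerns arbitrary random utility models.

## 2 Preliminaries

The products are $[n]$, and $0$ is the no-purchase option. For $S\subseteq[n]$, write $S_+=S\cup\{0\}$. In a random utility model (RUM), a customer draws a ranking $\sigma$ of $[n]_+$. Offered $S$, she chooses its highest-ranked element $\sigma(S)\in S_+$. Let $\pi(j,S)=\Pr[\sigma(S)=j]$.

### 2.1 Learning from Panel Data

The data consist of independent customers with $L$ transactions each. All assortments are drawn independently from an unknown distribution $\mathcal A$. Anonymous data is the case $L=1$.

Given the data and a query $S$, a learning algorithm returns a distribution $\hat\pi(\cdot,S)$ on $S_+$. Its *error* is
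$$\mathbb E\Big[\tfrac12\sum_{j}|\hat\pi(j,S)-\pi(j,S)|\Big],$$
where the expectation is over the data, the algorithm's randomness, and a new $S\sim\mathcal A$. Markov's inequality converts this to a high-probability guarantee. Running time includes reading the data and answering one query, so it also bounds the number of customers.

### 2.2 Specific Choice Models

A *hidden-state Markov chain model* (HMC) of size $N$ is a Markov chain on $U\cup\{o\}$, where $|U|=N$, with any initial distribution. The terminal state $o$ is reached almost surely from every state. Each $u\in U$ has a label $\mathrm{lab}(u)\in[n]$, and $\mathrm{lab}(o)=0$. A customer draws a walk and ranks the labels by first appearance. Thus she chooses the label of the first visited state whose label lies in $S_+$.

The MC model is the case with one state per product. An MNL is an MC with i.i.d. steps [BGG16], and a ranked list is an MC with a deterministic walk. A mixture of $m$ MCs is an HMC on the states $(\ell,j)\in[m]\times[n]$. Hence latent-class MNL and rank list models with $m$ components are HMCs of size $mn$. Adding unreachable states changes nothing, so the algorithm only needs an upper bound on $N$.

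Unless stated otherwise, a customer keeps one walk for all her transactions, as in [ABL26]. Theorem 4.1 also covers two variants, neither of which changes $\pi$.

- **Class persistence.** In a mixture of MCs, the customer keeps her class and draws a new walk in each transaction.
- **$\theta$-persistence.** Each transaction independently uses the customer's own walk with probability $\theta>0$, and a new walk otherwise.

### 2.3 Reduction to a Known List of Assortments

In the *listed setting*, the algorithm receives a list of $M$ assortments, possibly with repetitions. The distribution $\mathcal A$ is uniform on the positions of the list, and each draw is reported with its position.

**Lemma 2.1.** *Suppose that an algorithm has error at most $\varepsilon$ on every list. Suppose also that its data and query contain $B$ assortments in total, where $B$ does not depend on $M$. Then one call with $M=B^2$ gives error at most $2\varepsilon$ for any unknown $\mathcal A$, using at most $B^2$ additional draws from $\mathcal A$.*

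*Proof.* Consider an ideal experiment in which the list consists of $M$ independent draws from $\mathcal A$, and the $B$ positions are independent and uniform. The error is at most $\varepsilon$. The positions are distinct with probability at least $1-\binom B2/M\ge1/2$. Conditional on this event, the error is at most $2\varepsilon$.

The conditioned experiment can be reproduced exactly. Place the $B$ actual assortments at distinct random positions, and fill the other positions with additional draws from $\mathcal A$. ∎

The additional draws can be the assortments shown to other customers. Since the query is placed in the list, the algorithm is rerun on the stored data for each query.

## 3 The Cost of Missing Customer IDs

Section 3.1 states the hardness assumption. Section 3.2 applies it to anonymous transactions.

### 3.1 The Noisy XOR Assumption

Let $z\in\{0,1\}^q$ be uniformly random. For a tuple $a=(a_1,\dots,a_d)$ of distinct indices in $[q]$, write $z(a)=z_{a_1}\oplus\dots\oplus z_{a_d}$. A *planted sample* is a pair $(a,y)$, where $a$ is uniform and $y=z(a)\oplus e$ with independent noise $e\sim\mathrm{Bernoulli}(\eta)$. In a *null sample*, $y$ is an independent uniform bit.

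**Assumption 3.1.** *There is $\eta\in(0,1/2)$ such that, for every constant $s$ and all sufficiently large constants $d$, no randomized polynomial-time algorithm distinguishes $q^s$ planted samples from $q^s$ null samples with advantage $1/2$ for all large $q$.*

This problem is also called sparse learning parity with noise. Assumptions of this form go back to [Fei02, Ale03]; see [BBTV24] for evidence and applications.

**Lemma 3.2.** *For such $s$ and $d$, no polynomial-time algorithm given $q^s-q$ planted samples predicts $z(a)$ on a new tuple with error probability at most $1/10$ for all large $q$.*

*Proof.* Suppose that one does, and test it on $q$ further samples. In the planted case, with probability at least $3/4$ its error conditional on $z$ and the training samples is at most $2/5$. It then agrees with a new label with probability at least $1/2+(1-2\eta)/10$. In the null case, it agrees with probability $1/2$. By Hoeffding's inequality, the test has advantage $3/4-o(1)$. ∎

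### 3.2 Hardness with One Transaction per Customer

**Theorem 3.3.** *Under Assumption 3.1, for every integer $p\ge1$ there are constants $m$ and $\varepsilon>0$ with the following property. For each class below, no algorithm with $L=1$ and time $O(n^p)$ has error at most $\varepsilon$ for all models in the class and all $\mathcal A$:*

1. *rank list models with $m$ lists;*
2. *mixtures of two MCs;*
3. *latent-class MNLs with $m$ classes.*

*Proof.* Take $d$ from Assumption 3.1 for $s=p+1$. The products are a special product $\star$ and the triples $(t,i,c)\in[d]\times[q]\times\{0,1\}$, so $n=2dq+1$. For a uniform tuple $a$, offer
$$S_a=\{(t,a_t,c):t\in[d],\ c\in\{0,1\}\}\cup\{\star\}.$$

**The model.** A customer draws independent uniform bits $c_0,b_1,\dots,b_d$ and a bit $e\sim\mathrm{Bernoulli}(\eta)$. Put $c_t=c_{t-1}\oplus b_t$. Her list has $d$ stages. Stage $t$ consists of the products $(t,i,c_{t-1})$ with $z_i\ne b_t$, in increasing order of $i$. After stage $d$ she lists $\star$ if $c_0\oplus c_d\oplus e=1$, and then she lists $0$. This is a rank list model with $m=2^{d+2}$ lists.

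Given $c_0$, it is also an MC. Indeed, the current product $(t,i,c)$ determines $c_{t-1}=c$ and $b_t=1-z_i$, and therefore $c_t$. The rest of the list depends only on this product, on $c_0$, and on the unused bits $b_{t+1},\dots,b_d,e$. The model is thus a mixture of two MCs.

**Simulation.** Offered $S_a$, the customer buys $(t,a_t,c_{t-1})$ for the first $t$ with $b_t\ne z_{a_t}$. The bit $c_{t-1}$ is uniform and independent of $b_1,\dots,b_d$. Hence each $(t,a_t,c)$ is bought with probability $2^{-t-1}$, whatever $z$ is. With the remaining probability $2^{-d}$, she buys $\star$ if $z(a)\oplus e=1$ and nothing otherwise. One planted sample $(a,y)$ therefore simulates one transaction exactly.

**Decoding.** The probability $\pi(\star,S_a)$ is $2^{-d}\eta$ if $z(a)=0$, and $2^{-d}(1-\eta)$ if $z(a)=1$. Predict $z(a)$ by comparing $\hat\pi(\star,S_a)$ with $2^{-d-1}$. For $\varepsilon=2^{-d-1}(1-2\eta)/20$, Markov's inequality bounds the error probability by $1/20$. Only $O(q^p)$ samples are used, which contradicts Lemma 3.2. This proves the claim for classes 1 and 2.

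For class 3, complete each list to a ranking of $[n]_+$. Replace it by the MNL that gives weight $2^{-qh}$ to its $h$-th element. This changes the law of each transaction by at most $2^{1-q}$ in total variation, so the same reduction errs with probability at most $1/20+o(1)$. ∎

The obstacle is computational. For constant $d$ and $\varepsilon$, exhaustive search over $z$ learns these instances from $O(n)$ anonymous transactions.

## 4 Learning with Two Transactions per Customer

We now prove the main result. Section 4.1 states the algorithm, and Sections 4.2–4.4 analyze its steps.

**Theorem 4.1.** *There is an algorithm with $L=2$ that, given $n$, $N$, and $\varepsilon\in(0,1)$, runs in time $\mathrm{poly}(n,N,1/\varepsilon)$ and has error at most $\varepsilon$ for every HMC of size $N$ and every $\mathcal A$. The same holds under class persistence. Under $\theta$-persistence, it holds with time $\mathrm{poly}(n,N,1/\varepsilon,1/\theta)$ when $\theta$ is given.*

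In the first two cases we set $\theta=1$. In the third, the proof only uses a lower bound on $\theta$.

### 4.1 Overview of the Algorithm

By Lemma 2.1, we may work in the listed setting. Let $\mathcal H=\mathbb R^M$ be the space of functions on the list, with inner product $\langle g,h\rangle=\mathbb E_S[g(S)h(S)]$. Let $x_j(S)=\mathbf 1[j\in S_+]$, so that $x_0=1$.

The algorithm builds a small subspace of $\mathcal H$ in which linear regression predicts choices. It has integer parameters $r$, $b$, and $T$, and it performs Steps 2 and 3 for $t=1,\dots,T$.

**Step 1 (Initialization).** Set $W_0=\mathrm{span}\{1\}$.

**Step 2 (Expansion).** Set
$$V_t=\mathrm{span}\{x_ix_jg:\ i,j\in[n]_+,\ g\in W_{t-1}\}.$$
Compute an orthonormal basis $\phi=(\phi_1,\dots,\phi_D)$ of $V_t$.

**Step 3 (Compression).** Take $b$ new customers, with transactions $(j_c,S_c)$ and $(j'_c,S'_c)$. Let $\hat K$ be the symmetric part of
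$$\frac1b\sum_{c=1}^b\mathbf 1[j_c=j'_c]\,\phi(S_c)\phi(S'_c)^\top.$$
Let $W_t\subseteq V_t$ be spanned by $1$ and the eigenvectors for the $r$ largest eigenvalues of $\hat K$, read as functions in the basis $\phi$. If $D\le r$, set $W_t=V_t$.

**Step 4 (Regression).** Let $(\psi_i)$ be an orthonormal basis of $W_T$. From one transaction of each of $b$ new customers, compute
$$\tilde\pi_j=\sum_i\Big(\frac1b\sum_{c=1}^b\mathbf 1[j_c=j]\,\psi_i(S_c)\Big)\psi_i\quad(j\in[n]),\qquad \tilde\pi_0=1-\sum_{j\in[n]}\tilde\pi_j.$$
Return a distribution on $S_+$ that is closest in $\ell_1$ to $(\tilde\pi_j(S))_j$.

Note that $D\le(n+1)^2(r+1)$. Step 3 uses only one bit of each customer's responses, namely whether she made the same choice twice.

The analysis follows the *first-hit functions*
$$f_u(S)=\Pr[\text{the first visited state with a label in }S_+\text{ is }u],\qquad u\in U.$$
They are not observed, but $\pi(j,\cdot)=\sum_{u:\mathrm{lab}(u)=j}f_u$ for $j\in[n]$. For a subspace $W$, define the potential
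$$\Phi(W)=\sum_{u\in U}\mathrm{dist}(f_u,W)^2.$$
We have $\Phi(W_0)\le1$, because $f_u\ge0$ and $\sum_uf_u\le1$. We will show that expansion shrinks $\Phi$ by a fixed factor and that compression barely increases it.

### 4.2 The Expansion Step

The usual linear system for hitting probabilities can be arbitrarily ill conditioned, since the walk can be arbitrarily long. The next lemma gives a system without this defect. Write $f(S)=(f_u(S))_{u\in U}$.

**Lemma 4.2.** *For every HMC of size $N$, there are symmetric $N\times N$ matrices $G(S)$ and vectors $y(S)$ such that, for all $S\subseteq[n]$,*
$$G(S)f(S)=y(S),\qquad \frac1{2N}I\preceq G(S)\preceq2N^3I.\tag{1}$$
*Every entry of $G$ and $y$ is a fixed linear combination of the functions $x_ix_j$ with $i,j\in[n]_+$.*

*Proof.* Let the chain jump from $o$ to a uniform state of $U$. This makes it irreducible and does not affect $f$. For distinct states $u,v$, let $h_{uv}(w)$ be the probability that the chain started at $w$ reaches $u$ before $v$. Define $\bar h_{uv}\in[-1,1]^U$ by $\bar h_{uv}(w)=h_{uv}(w)-h_{uv}(o)$.

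Fix $S$. Let $A=\{u\in U:\mathrm{lab}(u)\in S\}$ and $A_+=A\cup\{o\}$. Below, sums over $(u,v)$ range over the $|A|^2$ pairs with $u\in A$ and $v\in A_+\setminus\{u\}$.

**The equations.** For each such pair, the strong Markov property at the first visit to $A_+$ gives
$$\bar h_{uv}^\top f(S)=\Pr[\text{the chain reaches }u\text{ before }v]-h_{uv}(o)=:\mu_{uv}.\tag{2}$$
Neither $\bar h_{uv}$ nor $\mu_{uv}$ depends on $S$. Also, $f(S)$ vanishes outside $A$. Therefore $G(S)f(S)=y(S)$ for
$$G(S)=\sum_{(u,v)}\bar h_{uv}\bar h_{uv}^\top+N^3\,\mathrm{diag}\big(1-x_{\mathrm{lab}(w)}(S)\big)_{w\in U},\qquad y(S)=\sum_{(u,v)}\mu_{uv}\bar h_{uv}.$$
A pair $(u,v)$ occurs in these sums exactly when $x_{\mathrm{lab}(u)}(S)\,x_{\mathrm{lab}(v)}(S)=1$, so the entries have the stated form. There are at most $N^2$ pairs and $\|\bar h_{uv}\|_2^2\le N$, which gives the upper bound in (1).

**The lower bound on $A$.** Let $Q$ be the transition matrix of the chain observed at its successive visits to $A_+$. It is irreducible. For $u\in A$ and $v\in A_+\setminus\{u\}$, put $p_{uv}=(Qh_{uv})(v)$. This is the probability of reaching $u$ from $v$ before returning to $v$. It is positive and at least $Q(v,u)$, so
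$$\alpha_{uv}:=Q(v,u)/p_{uv}\in[0,1].$$

On $A_+$, the function $(I-Q)h_{uv}$ vanishes outside $\{u,v\}$ and equals $-p_{uv}$ at $v$. Fix $u\in A$ and let $F=\mathbf 1_u-\sum_v\alpha_{uv}h_{uv}$. For every $w\in A_+\setminus\{u\}$,
$$(I-Q)F(w)=-Q(w,u)+\alpha_{uw}p_{uw}=0.$$
Since $Q$ reaches $u$ almost surely, optional stopping shows that $F$ is constant on $A_+$. Subtracting its value at $o$ gives $\mathbf 1_u=\sum_v\alpha_{uv}\bar h_{uv}$ on $A$.

Thus every vector $\nu'$ supported on $A$ satisfies $\nu'_u=\sum_v\alpha_{uv}\bar h_{uv}^\top\nu'$. The sum has at most $N$ terms, so Cauchy–Schwarz yields
$$\|\nu'\|_2^2\le N\sum_{(u,v)}(\bar h_{uv}^\top\nu')^2.\tag{3}$$

**The lower bound on $U$.** Write $\nu\in\mathbb R^U$ as $\nu'+\nu''$, supported on $A$ and $U\setminus A$ respectively. We have $(\bar h_{uv}^\top\nu'')^2\le(N-|A|)\|\nu''\|_2^2$ and $|A|^2(N-|A|)\le N^3/2$. Substituting $\nu'=\nu-\nu''$ in the right side of (3) gives
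$$\|\nu\|_2^2\le2N\sum_{(u,v)}(\bar h_{uv}^\top\nu)^2+(N^4+1)\|\nu''\|_2^2\le2N\,\nu^\top G(S)\nu.\qquad∎$$

**Lemma 4.3.** *With $\kappa=1/(4N^4)$, we have $\Phi(V_t)\le(1-\kappa)\Phi(W_{t-1})$.*

*Proof.* Let $g_u$ be the projection of $f_u$ onto $W_{t-1}$, and let $g=(g_u)_{u\in U}$. Define
$$g'(S)=g(S)-\frac{G(S)g(S)-y(S)}{2N^3}.$$
Since $1\in W_{t-1}$, every coordinate of $g'$ lies in $V_t$. Moreover,
$$g'(S)-f(S)=\Big(I-\frac{G(S)}{2N^3}\Big)\big(g(S)-f(S)\big),$$
and this matrix has norm at most $1-\kappa$ by (1). Taking squared norms and averaging over $S$ proves the claim. ∎

The algorithm does not know $G$ or $y$. It does not need them, because $V_t$ contains the improved approximation for every possible value of their coefficients.

### 4.3 The Compression Step

Expansion alone would multiply the dimension in every round. The second transaction shows which directions can be discarded.

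Let $Z$ be what a customer retains between transactions: her walk, or her class under class persistence. Let $c_{Z,j}(S)$ be the probability, given $Z$, that she chooses $j$ from $S$. Her two choices are independent given $Z$. Hence the probability that they coincide is
$$K(S,S')=\mathbb E_Z\sum_{j\in[n]_+}c_{Z,j}(S)\,c_{Z,j}(S').$$
View $K$ as the operator $(Kh)(S)=\mathbb E_{S'}[K(S,S')h(S')]$ on $\mathcal H$.

**Lemma 4.4.** *The operator $K$ is positive semidefinite and has trace at most $1$. For all $u\in U$ and $h\in\mathcal H$,*
$$\theta^2\langle h,f_u\rangle^2\le\langle h,Kh\rangle.\tag{4}$$

*Proof.* We have $\langle h,Kh\rangle=\mathbb E\sum_j\langle h,c_{Z,j}\rangle^2\ge0$ and $\operatorname{tr}K=\mathbb E\sum_j\|c_{Z,j}\|^2\le1$.

Suppose first that the customer always uses her walk $\omega$, and let $j=\mathrm{lab}(u)$. Let $I_u(\omega)$ indicate that $u$ is the first state with label $j$ on the walk. This indicator does not depend on $S$. The first offered state is $u$ exactly when she chooses $j$ and $I_u(\omega)=1$. Hence $f_u=\mathbb E[I_u(\omega)\,c_{\omega,j}]$, and Jensen's inequality gives
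$$\langle h,f_u\rangle^2\le\mathbb E\langle h,c_{\omega,j}\rangle^2\le\langle h,Kh\rangle.$$

Under class persistence, $f_{(\ell,j)}=\mathbb E[\mathbf 1[Z=\ell]\,c_{Z,j}]$, and the same argument applies.

Under $\theta$-persistence, $c_{Z,j}=\theta c_{\omega,j}+(1-\theta)\pi(j,\cdot)$, where $c_{\omega,j}$ is the deterministic choice indicator above. Therefore
$$\mathbb E\langle h,c_{Z,j}\rangle^2=\theta^2\,\mathbb E\langle h,c_{\omega,j}\rangle^2+(1-\theta^2)\langle h,\pi(j,\cdot)\rangle^2\ge\theta^2\langle h,f_u\rangle^2.\qquad∎$$

**Lemma 4.5.** *Conditional on the earlier rounds,*
$$\mathbb E\,\Phi(W_t)\le\Phi(V_t)+\frac N{\theta^2}\Big(\frac1r+\frac{2D}{\sqrt b}\Big).$$

*Proof.* We may assume $D>r$. Let $K_t=(\langle\phi_i,K\phi_{i'}\rangle)_{i,i'}$ and $\gamma=\|\hat K-K_t\|_{\rm op}$. The matrix $\hat K$ is an average of $b$ independent unbiased estimates of $K_t$. Since a customer's two assortments are independent,
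$$\mathbb E\gamma^2\le\mathbb E\|\hat K-K_t\|_F^2\le\frac1b\,\mathbb E\big[\|\phi(S)\|_2^2\,\|\phi(S')\|_2^2\big]=\frac{D^2}b.$$

The matrix $K_t$ is positive semidefinite with trace at most $1$, so its $(r+1)$-st eigenvalue is at most $1/r$. By Weyl's inequality, that of $\hat K$ is at most $1/r+\gamma$. Thus every unit vector $h\in V_t$ orthogonal to $W_t$ satisfies $\langle h,Kh\rangle\le1/r+2\gamma$.

By (4), the projection of $f_u$ onto $V_t\cap W_t^\perp$ has squared norm at most $(1/r+2\gamma)/\theta^2$. By Pythagoras' theorem, this squared norm equals $\mathrm{dist}(f_u,W_t)^2-\mathrm{dist}(f_u,V_t)^2$. Sum over $u$ and take expectations. ∎

The argument does not require $K$ to have low rank or a spectral gap. For $\zeta\in(0,1)$, choose
$$T=\lceil4N^4\ln(2/\zeta)\rceil,\qquad r=\Big\lceil\frac{16N^5}{\theta^2\zeta}\Big\rceil,\qquad b=4r^2(r+1)^2(n+1)^4.\tag{5}$$

**Proposition 4.6.** *With these parameters, $\mathbb E\,\Phi(W_T)\le\zeta$. This holds for the potential of every HMC of size $N$ that generates the law of the data.*

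*Proof.* We have $2D/\sqrt b\le1/r$. Lemmas 4.3 and 4.5 give
$$\mathbb E\Phi(W_t)\le(1-\kappa)\,\mathbb E\Phi(W_{t-1})+\frac{2N}{\theta^2r}.$$
Hence $\mathbb E\Phi(W_T)\le e^{-\kappa T}+8N^5/(\theta^2r)\le\zeta$. The algorithm sees only the data, so the analysis applies to any such HMC. ∎

### 4.4 The Regression Step

*Proof of Theorem 4.1.* Write $\pi_j=\pi(j,\cdot)$, and let $P$ be the projection onto $W_T$. Then
$$\sum_{j\in[n]}\|\pi_j-P\pi_j\|\le\sum_u\mathrm{dist}(f_u,W_T)\le\sqrt{N\Phi(W_T)}.$$
The estimate $\tilde\pi_j$ is unbiased for $P\pi_j$, and
$$\sum_{j\in[n]}\mathbb E\|\tilde\pi_j-P\pi_j\|^2\le\frac{r+1}b\le\frac\zeta n.$$
Put $\Delta(S)=\sum_{j\in[n]}|\tilde\pi_j(S)-\pi_j(S)|$. These bounds and Proposition 4.6 give $\mathbb E\Delta(S)\le2\sqrt{N\zeta}$.

Including coordinate $0$ at most doubles the $\ell_1$ error. Passing to the closest distribution on $S_+$ at most doubles it again. The total variation error is therefore at most $4\sqrt{N\zeta}$ in the listed setting, and at most $8\sqrt{N\zeta}$ after Lemma 2.1. Take $\zeta=\varepsilon^2/(64N)$.

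The algorithm uses the choices of $(T+1)b$ customers, which is polynomial by (5) and independent of $M$. Each step is linear algebra on polynomially many vectors in $\mathbb R^M$, and Lemma 2.1 uses a polynomial $M$. ∎

**Finite precision.** Exact arithmetic is not needed. After each round, round the computed basis of $W_t$ to polynomially many bits, keeping the function $1$. The next space is then spanned by short rational vectors, so its orthonormal basis and the eigendecomposition can be computed to exponentially small backward error in polynomial time. These errors add an exponentially small term to Lemma 4.5.

## 5 Conditional Prediction with Panel Data

In this section, every customer keeps her walk. Section 5.1 treats customer-specific prediction. Section 5.2 uses it to output ranked lists.

### 5.1 Learning Conditional Choice Probabilities

Let $\mathcal D$ be the history of a new customer on $k\ge1$ independent assortments from $\mathcal A$. As in [ABL26], let $\pi_{\mathcal D}(j,S)$ be the probability that she chooses $j$ from $S$, conditional on $\mathcal D$. The *conditional error* is the expected total variation distance between $\hat\pi_{\mathcal D}(\cdot,S)$ and $\pi_{\mathcal D}(\cdot,S)$, now also averaged over $\mathcal D$.

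**Theorem 5.1.** *For every $\mathcal A$, panels of length $k+1$ suffice for conditional error $\varepsilon$:*

*(a) for HMCs of size $N$, in time $\mathrm{poly}(n,N,1/\varepsilon)$ for each fixed $k$;*

*(b) for rank list models with $m$ lists, in time $\mathrm{poly}(n,m,k,1/\varepsilon)$.*

*Proof.* Work in the listed setting. Lemma 2.1 applies with the history counted as part of the query. Let $\mathcal G=\mathcal H\otimes\mathbb R^{n+1}$ be the space of functions of one transaction, with counting measure on the chosen product. Let $J\in\mathcal G^{\otimes(k+1)}$ give the joint probability of $k+1$ choices from given assortments.

**Reduction to finding a subspace.** Suppose that we have a subspace $F\subseteq\mathcal G^{\otimes(k+1)}$ with an orthonormal basis that can be evaluated efficiently. Estimate each coordinate of $J$ by averaging the basis function over $b'$ new panels. Since $0\le J\le1$, each basis function has second moment at most $1$ on a random panel. The resulting estimate satisfies
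$$\mathbb E\|\hat J-J\|^2\le\mathrm{dist}(J,F)^2+\frac{\dim F}{b'}.\tag{6}$$

To predict, insert $\mathcal D$ and $S$ into $\hat J$, take positive parts on $S_+$, and normalize. If all these parts vanish, predict arbitrarily. The total variation error is at most the $\ell_1$ error of the unnormalized vector, divided by the probability of the choices in $\mathcal D$ given their assortments.

This denominator cancels when we average over $\mathcal D$. Suppose that any $k$ assortments admit at most $H$ choice sequences of positive probability. By Cauchy–Schwarz, the conditional error is at most
$$\sqrt{H(n+1)}\;\mathbb E\|\hat J-J\|.\tag{7}$$
We may take $H=(n+1)^k$ in (a) and $H=m$ in (b). It remains to find $F$ of polynomial dimension with $\mathbb E\,\mathrm{dist}(J,F)^2$ below any prescribed inverse polynomial.

**Part (a).** Run Steps 1–3 with size parameter $N'=(2^k+1)N$ to obtain $W$. Let $E_1=W\otimes\mathbb R^{n+1}$ and $F=E_1^{\otimes(k+1)}$.

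Fix $k$ of the transactions in the argument of $J$. Augment each nonterminal state with a record of which of their assortments the walk has hit. Replace the record by a permanent failure flag if one of them was first hit at the wrong product. This is an HMC of size $N'$ that generates the same data, so Proposition 4.6 applies to its first-hit functions $f'_u$.

Let $\beta_u\in[0,1]$ be the probability that a walk continued from the augmented state $u$ agrees with all $k$ fixed transactions. If the remaining choice is $j\ne0$, the strong Markov property shows that $J$, as a function of the remaining assortment, equals
$$\sum_{u:\mathrm{lab}(u)=j}\beta_uf'_u.$$
For $j=0$, it equals a constant minus $\sum_u\beta_uf'_u$. In both cases, its expected squared distance from $W$ is at most $N'\zeta$.

Let $P_t$ project the $t$-th tensor factor onto $E_1$. These projections commute, so
$$\mathbb E\,\mathrm{dist}(J,F)^2\le\sum_{t=1}^{k+1}\mathbb E\|J-P_tJ\|^2\le(k+1)(n+1)^{k+1}N'\zeta.$$
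For fixed $k$, an inverse-polynomial $\zeta$ suffices, and $\dim F$ is polynomial.

**Part (b).** Let list $\ell$ have weight $w_\ell$ and ranking $\sigma_\ell$. The function $c_\ell(S,j)=\mathbf 1[\sigma_\ell(S)=j]$ is a unit vector in $\mathcal G$, and $J=\sum_\ell w_\ell c_\ell^{\otimes(k+1)}$. For $s\le s^*=\lfloor(k+1)/2\rfloor$, we construct $E_s\subseteq\mathcal G^{\otimes s}$ and bound
$$\delta_s=\sum_\ell w_\ell\,\mathrm{dist}(c_\ell^{\otimes s},E_s)^2.$$

Run Steps 1–3 with $N=mn$, and let $E_1=W\otimes\mathbb R^{n+1}$. We have $f_{(\ell,j)}=w_\ell c_\ell(\cdot,j)$ and $c_\ell(\cdot,0)=1-\sum_{j\ne0}c_\ell(\cdot,j)$. Hence
$$\delta_1\le\sum_\ell w_\ell\,\mathrm{dist}(c_\ell,E_1)\le2\sqrt{N\Phi(W)},$$
and $\mathbb E\delta_1\le2\sqrt{N\zeta}$.

For $s\ge2$, let $V=E_{s-1}\otimes E_1$, with product basis $\phi$. The squared norm of the projection of $c_\ell^{\otimes(s-1)}\otimes c_\ell$ onto $V$ is the product of the two squared projection norms. Therefore
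$$\sum_\ell w_\ell\,\mathrm{dist}(c_\ell^{\otimes s},V)^2\le\delta_{s-1}+\delta_1.$$

Consider the operator $K^{(s)}h=\sum_\ell w_\ell\langle c_\ell^{\otimes s},h\rangle c_\ell^{\otimes s}$, which has rank at most $m$. Evaluate $\phi$ on two disjoint groups of $s$ transactions of one customer, and take the outer product. This is an unbiased estimate of the matrix of $K^{(s)}$ on $V$. As in Lemma 4.5, its symmetrized average over $b'$ new customers has operator-norm error $\gamma$ with $\mathbb E\gamma\le\dim V/\sqrt{b'}$.

Let $E_s$ be spanned by the top $m$ eigenvectors of this average, or let $E_s=V$ if $\dim V\le m$. The compression of $K^{(s)}$ to $V\cap E_s^\perp$ has rank at most $m$ and norm at most $2\gamma$. Its trace is the increase in weighted squared distance, so
$$\delta_s\le\delta_{s-1}+\delta_1+2m\gamma.$$

Finally, take $F=E_{s^*}\otimes E_{s^*}$, with one more factor $E_1$ if $k+1$ is odd. By convexity, $\mathrm{dist}(J,F)^2\le2\delta_{s^*}+\delta_1$. The errors accumulate additively, so polynomial values of $1/\zeta$ and $b'$ suffice. All dimensions are polynomial. Each basis of $E_s$ is stored by its coefficients in $E_{s-1}\otimes E_1$ and is evaluated recursively in polynomial time. ∎

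### 5.2 Estimating a Rank List Model

**Corollary 5.2.** *For rank list models with $m$ lists and every $\mathcal A$, panels of length $O(\varepsilon^{-1}\log^3(nm/\varepsilon))$ suffice to output a rank list model with error at most $\varepsilon\in(0,1/2)$ in time $\mathrm{poly}(n,m,1/\varepsilon)$. The output has $O(n/\varepsilon^2)$ lists.*

*Proof.* Let $\Lambda=2+\ln(nm/\varepsilon)$ and $k=\lceil C_0\Lambda^3/\varepsilon\rceil$, where $C_0$ is a large constant. In the listed setting, apply Theorem 5.1(b) with conditional error $1/k$.

Take a new customer with ranking $\sigma$ and history $\mathcal D$. For any ranking $\tau$, define
$$\mathrm{cost}(\tau)=\mathbb E_S\big[1-\hat\pi_{\mathcal D}(\tau(S),S)\big].$$
Given the assortments, her $k+1$ choices have joint entropy at most $\ln m$. By exchangeability, their successive conditional entropies are nonincreasing. The last one is therefore at most $(\ln m)/(k+1)$. Since $1-p\le-\ln p$, we get $\mathbb E\,\mathrm{cost}(\sigma)\le(1+\ln m)/k$.

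Minimizing the cost is a weighted feedback arc set problem. Create a vertex for each element of $[n]_+$, and one for each pair $(S,j)$ of a list position and a choice $j\in S_+$. Add an arc $j\to(S,j)$ of weight $\hat\pi_{\mathcal D}(j,S)/M$. For $i\in S_+\setminus\{j\}$, add an arc $(S,j)\to i$ of prohibitive weight. Deleting arcs of the first kind leaves an acyclic graph exactly when some ranking agrees with all remaining pairs.

Weighted feedback arc set on $v$ vertices has a polynomial-time $O(\log v\log\log v)$-approximation [ENSS98]. We thus obtain $\hat\sigma$ with $\mathrm{cost}(\hat\sigma)\le\alpha\,\mathrm{cost}(\sigma)$, where $\alpha=O((\Lambda+\ln C_0)^2)$. The fraction of the list on which $\hat\sigma$ and $\sigma$ choose differently is at most $\mathrm{cost}(\hat\sigma)+\mathrm{cost}(\sigma)$. For large $C_0$, its expectation is at most $\varepsilon/8$.

Repeat this for $C=\lceil16(n+1)/\varepsilon^2\rceil$ customers, and output the uniform mixture of their estimated rankings. For unknown $\mathcal A$, use the coupling of Lemma 2.1 with no query. The error has three parts:

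- The coupling raises the expected disagreement on the list to at most $\varepsilon/4$.
- The list is an i.i.d. sample of size $M\ge C^2$. By Hoeffding's maximal inequality over all pairs of rankings, passing from the list to $\mathcal A$ adds at most $\sqrt{\ln((n+1)!)/M}\le\varepsilon/16$.
- The empirical mixture of the $C$ true rankings has error at most $\frac12\sqrt{(n+1)/C}\le\varepsilon/8$.

Their sum is less than $\varepsilon$. ∎

## 6 Conclusion

Under the noisy XOR assumption, the shortest panel that permits polynomial-time learning for all assortment distributions has length exactly two for latent-class MNLs, rank list models, and mixtures of MCs. For arbitrary RUMs, the required length is nearly linear in $n$. Customer IDs therefore have computational value even when anonymous data are statistically sufficient.

Three questions remain open. The first is whether the large exponents in (5) can be made practical. The second is whether two transactions suffice to output a RUM, which would help with assortment optimization. The third is how to handle assortments that depend on a customer's earlier purchases.

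## A Panel Length for Arbitrary Random Utility Models

Every RUM is a rank list model with at most $(n+1)!$ lists. Section A.1 shows that the dependence on model size in Theorem 4.1 cannot be removed, even with much longer panels. Section A.2 gives a nearly matching upper bound on the panel length.

### A.1 Hardness for Sublinear Panels

**Theorem A.1.** *Under Assumption 3.1, for every $\delta\in(0,1)$ and integer $p\ge1$, there is $\varepsilon>0$ such that no algorithm with $L\le n^{1-\delta}$ and time $O(n^p)$ has error at most $\varepsilon$ for all RUMs and all $\mathcal A$.*

*Proof.* Let $\beta=\lceil3/\delta\rceil$ and $s=p(\beta+2)+2$. Take $d\ge2s$ large enough for Assumption 3.1, and put $E=\binom d2$.

There are $R=q^\beta$ blocks of products. Each block has a product $(t,i,t',i')$ for all slots $t<t'$ in $[d]$ and all $i,i'\in[q]$. Thus $n=REq^2$. For large $q$, we have $L\le R$, and the algorithm reads at most $q^{s-1}$ transactions. To draw an assortment, choose a uniform block and a uniform tuple $a$, and offer the $E$ products $(t,a_t,t',a_{t'})$ of that block.

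**The model.** A customer makes the following draws independently for every block and every pair $(t,i)$. She draws $e(t,i)\sim\mathrm{Bernoulli}(\eta)$. She then draws bits $\xi(t,i;t')$ for $t'\ne t$, called *shares*, uniformly subject to
$$\bigoplus_{t'\ne t}\xi(t,i;t')=z_i\oplus e(t,i).$$
The *acceptance bit* of product $(t,i,t',i')$ is $\xi(t,i;t')\oplus\xi(t',i';t)$. She ranks the products with bit $1$ in a fixed order, followed by $0$. The acceptance bits of an assortment with tuple $a$ have parity
$$z(a)\oplus\bigoplus_te(t,a_t).\tag{8}$$

**Simulation.** Fix a customer and a block. Suppose that her tuples in this block have pairwise distinct entries in some slot $t^*$.

The shares $\xi(t,i;t')$ with $t,t'\ne t^*$ are independent and uniform, because $\xi(t,i;t^*)$ absorbs the constraint. They are also independent of the noise bits. The simulator draws these shares and the noise bits of all slots other than $t^*$. This determines the acceptance bits of all products that do not involve $t^*$.

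Now condition on all shares and noise bits of slots other than $t^*$. Different tuples use independent shares and noise in slot $t^*$. For each tuple, the $d-1$ remaining acceptance bits are therefore uniform subject to total parity (8), independently across tuples. The term $z(a)\oplus e(t^*,a_{t^*})$ has the law of a planted label $y$. The simulator thus draws these bits uniformly subject to total parity
$$y\oplus\bigoplus_{t\ne t^*}e(t,a_t).$$
This reproduces her choices exactly, with one planted sample per transaction.

**Failure probability.** Since $L\le R$, a given customer has at least $h$ transactions in a given block with probability at most $1/h!$. Hence, with probability $1-o(1)$, no customer has more than $q^{1/4}$ transactions in any block.

For at most $q^{1/4}$ tuples, reveal the slots one at a time. Each slot contains a repeated entry with conditional probability at most $q^{1/2}/(2(q-d))\le q^{-1/2}$. No suitable $t^*$ exists with probability at most $q^{-d/2}\le q^{-s}$. At most $q^{s-1}$ customer–block pairs are used, so the whole simulation succeeds with probability $1-o(1)$.

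**Decoding.** The acceptance bits of a single assortment are uniform subject to (8). Hence
$$\pi(0,S)=2^{-E}\big(1+(-1)^{z(a)}(1-2\eta)^d\big).$$
Let $\varepsilon=2^{-E}(1-2\eta)^d/20$. Comparing $\hat\pi(0,S)$ with $2^{-E}$ predicts $z(a)$ with error probability at most $1/20+o(1)$. This contradicts Lemma 3.2. ∎

### A.2 Nearly Linear Panels Suffice

The upper bound is the standard argument for a consistent hypothesis from a finite class.

**Proposition A.2.** *Every RUM can be learned to error $\varepsilon$, for every $\mathcal A$, in time $\mathrm{poly}(n,1/\varepsilon)$ from panels of length $L=\lceil2(1+\ln((n+1)!))/\varepsilon\rceil$.*

*Proof.* For each of $C=\lceil(n+1)/\varepsilon^2\rceil$ customers, find a ranking consistent with her transactions by topological sorting. By a union bound, its disagreement with her true ranking under $\mathcal A$ exceeds $t$ with probability at most $(n+1)!\,e^{-Lt}$. Its expected disagreement is therefore at most $(1+\ln((n+1)!))/L\le\varepsilon/2$.

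Output the uniform mixture of these rankings. Sampling the customers adds error at most $\frac12\sqrt{(n+1)/C}\le\varepsilon/2$. ∎
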